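# The Minimax Value of Risk Prediction in Robust Task Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adaptation minimizes the average risk over the hardest fraction $\beta$ of tasks, and much of its cost goes into finding those tasks. Model predictive task sampling replaces evaluations with a learned difficulty predictor, but its guarantee concerns a biased surrogate and relies on slowly changing task rankings. We determine how many evaluations prediction can save when the target is the exact tail risk. Suppose that risks are convex and Lipschitz and that evaluations have noise level $\sigma$. Suppose also that each learner's tail is within $\chi^2$-divergence $\chi$ of some unknown member of a class of $e^k$ predictors. Up to logarithmic factors, the dimension-free minimax number of evaluations for accuracy $\epsilon$ is

$$\frac{1+\chi}{\epsilon^2}+\frac{\sqrt k}{\beta\epsilon}+\frac{\sigma^2k}{\beta\epsilon^2}+\frac{\sigma^2\min\{\chi,\chi^3\}}{\epsilon^4}$$

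until this reaches the cost of using no predictor. Imperfect predictors therefore suffice to reach the exact optimum, and they remove the factor $1/\beta$ from the leading term. Under noise, predictor error obeys a cubic law, and accurate predictors lower the exponent of $1/\epsilon$ from four to two. A tail that moves with the learner is no more expensive than a fixed one.

## 1 Introduction

Meta-learning, domain randomization and finetuning train one learner over a distribution of tasks. When rare failures matter, a standard objective is the conditional value-at-risk (CVaR), the mean risk of the hardest fraction $\beta$ of tasks [2].

Task identifiers are cheap to generate, whereas evaluations require rollouts or passes through a large model. With tasks drawn at random, tail robustness multiplies the number of evaluations by $1/\beta$, and this is unavoidable [3]. When an evaluation is a noisy rollout, even deciding whether one task is hard takes many repetitions.

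Wang et al. [1] proposed Model Predictive Task Sampling (MPTS) to avoid this cost. It fits a small risk predictive model (RPM) to the optimization history and trains on the tasks predicted to be hardest. Its analysis rests on the stability of difficulty rankings under small updates and gives no evaluation bound for reaching the CVaR optimum. Its authors regard that optimum as out of reach without perfect prediction, and they describe the saving as a constant factor. Later work identifies the lag between predictor and learner as a main source of error [4].

### 1.1 What a risk predictor can save

This leaves three questions about predictive sampling. Can an imperfect predictor save evaluations without changing the objective? How does the saving depend on the predictor's quality and size, once the evaluations used to train it are counted? What is the cost of rankings that change during training?

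This work answers all three for convex risks, with an algorithm and a lower bound that match up to logarithms in five parameters. The task population may be infinite and the predictor class may be misspecified. The best predictor is unknown and may change with the learner. To our knowledge, no earlier result gives the minimax cost of tail-risk optimization in terms of a learned predictor. Appendix A discusses the closest results and credits the tools we use.

### 1.2 Tail risk and predictor quality

Let $p$ be the task distribution and $\ell(\tau;\theta)$ the risk of learner $\theta\in\Theta$ on task $\tau$. For functions of a task, write $\langle u,v\rangle=\mathbb E_p[uv]$.

**Definition 1 (Tail Risk [2]).** The CVaR with tail mass $\beta$, that is, at level $\alpha=1-\beta$, is

$$F(\theta)=\min_q\Big\{q+\tfrac1\beta\mathbb E_p(\ell(\tau;\theta)-q)_+\Big\}=\max_{0\le w\le1/\beta,\ \langle w,1\rangle=1}\langle w,\ell(\cdot;\theta)\rangle .$$

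Write $F^*=\min_\Theta F$. For a set $S$ with $p(S)=\beta$, put $w_S=\mathbf 1_S/\beta$. We call $S$ a *tail set* of $\theta$ if $w_S$ attains the maximum.

A difficulty score and an acquisition rule together induce a distribution over tasks. We identify the predictor with that distribution.

**Definition 2 (Predictor Error).** An RPM is a density $r\ge0$ with $\mathbb E_p r=1$. Its error on $S$ is

$$\chi^2(S,r)=\mathbb E_p\frac{(w_S-r)^2}{r}=\mathbb E_p\frac{w_S^2}{r}-1,$$

where $0/0=0$ and $x/0=\infty$ for $x>0$.

A perfect RPM has error $0$, and the uninformed RPM $r\equiv1$ has error $1/\beta-1$. For an intermediate case, take a filter that keeps a fraction $\phi_1$ of all tasks and misses a fraction $\phi_2$ of the tail. Sampling equally often from kept and discarded tasks gives $1+\chi^2\le2(\phi_1+\phi_2)/\beta$.

## 2 Results

This section presents the complexity law, its consequences and the workflow that attains it. Formal statements are in Section 4, and proofs are in Appendices B and C.

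### 2.1 Four terms determine the evaluation cost

Let $\Pi$ be a class of at most $e^k$ RPMs, such as the networks describable in $k$ bits. Suppose that every learner has a tail set on which some member of $\Pi$ has error at most $\chi$. Theorem 1 shows that the optimal number of evaluations is, up to logarithms,

$$\mathcal R=\frac{1+\chi}{\epsilon^2}+\frac{\sqrt k}{\beta\epsilon}+\frac{\sigma^2k}{\beta\epsilon^2}+\frac{\sigma^2\min\{\chi,\chi^3\}}{\epsilon^4}.\tag{1}$$

The first term pays for training the learner. The next two pay for finding a good RPM. The last pays for correcting the RPM's mistakes through noisy evaluations.

At $\chi=1/\beta$ or $k=\epsilon^{-2}$, Eq. (1) has order $\beta^{-1}(\epsilon^{-2}+\sigma^2\epsilon^{-4})$. The class $\Pi=\{1\}$ always achieves this, so the complexity stays at that level for larger $\chi$ or $k$.

**Table 1. Minimax number of evaluations, up to logarithms.** The upper-left entry is the rate of Levy et al. [3].

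| Predictor | Exact evaluations ($\sigma=0$) | Noisy evaluations ($\sigma=1$) |
|---|---|---|
| None | $1/(\beta\epsilon^2)$ | $1/(\beta\epsilon^4)$ |
| $1\le\chi\le1/\beta$ | $\chi/\epsilon^2+\sqrt k/(\beta\epsilon)$ | $\chi/\epsilon^4+k/(\beta\epsilon^2)$ |
| $\epsilon^{2/3}\le\chi\le1$ | $1/\epsilon^2+\sqrt k/(\beta\epsilon)$ | $\chi^3/\epsilon^4+k/(\beta\epsilon^2)$ |
| $\chi\le\epsilon^{2/3}$ | $1/\epsilon^2+\sqrt k/(\beta\epsilon)$ | $k/(\beta\epsilon^2)$ |

### 2.2 Imperfect predictors reach the exact optimum

Predictor error affects the cost in Eq. (1) but leaves no error floor. With exact evaluations, the leading term as $\epsilon\to0$ is $(1+\chi)/\epsilon^2$, which depends on neither $\beta$ nor $k$. If $\chi=O(1)$ and $\epsilon\le\beta/\sqrt k$, tail-risk minimization has the same order of cost as average-risk minimization.

### 2.3 Under noise, predictor error obeys a cubic law

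For $\chi\le1$, only an $O(\chi)$ share of the tail weight is misplaced. It therefore suffices to resolve a task's risk to precision $\epsilon/\chi$, which takes about $\sigma^2\chi^2/\epsilon^2$ evaluations. Moreover, only about $\chi/\epsilon^2$ training tasks need this check. The product is the cubic term, and the lower bound shows that it is necessary.

With $\sigma=1$ and $\chi=\epsilon^a$ for $a\ge0$, the exponent of $1/\epsilon$ in Eq. (1) is $\max\{2,4-3a\}$. Prediction can thus save far more than the factor $1/\beta$.

### 2.4 Rank flipping has no minimax cost

The upper bound assumes no stability of rankings, no margin between task risks and no smoothness in the task identifier. Every instance in the lower bound has one tail set that is valid for all learners. Moving and fixed tails therefore have the same minimax cost, up to logarithms. Corollary 1 further shows that only the tails of nearly optimal learners need to be predictable.

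### 2.5 A predict, correct and audit workflow attains the rate

The algorithm maintains a learner and a risk threshold. One pilot evaluation classifies a task as *clear* or *ambiguous* relative to that threshold.

Clear tasks receive truncated importance weights. The truncation creates a negative term in the regret, which cancels the variance caused by a sampler that is still learning.

Ambiguous tasks receive the weight predicted by an RPM, with an occasional expensive correction. A cheap audit then scores each RPM by how well it would perform *after* correction. The analysis compares all rounds with one RPM, the one that fits the final averaged learner, so the moving tail never has to be tracked.

## 3 Discussion

The results support the premise of MPTS: a small predictor trained during optimization can absorb the cost of tail rarity. They also quantify a design trade-off. Under noise, the predictor's size costs $\sigma^2k/(\beta\epsilon^2)$ and its error costs $\sigma^2\min\{\chi,\chi^3\}/\epsilon^4$.

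The guarantees cover convex risks and count evaluations. Our algorithm takes bounds on $\chi$ and $\sigma$ as inputs, and a direct implementation spends time proportional to $|\Pi|$ per round. The lower bounds use dimension up to order $\epsilon^{-2}$. We do not claim these rates for nonconvex learners or for the greedy selection rule of [1].

## 4 Methods

### 4.1 Assumptions and Main Theorems

**Assumption 1 (Convex Risks and Noisy Evaluations).** The set $\Theta\subset\mathbb R^d$ is compact and convex with diameter at most $1$, and $d$ is arbitrary. Each $\ell(\tau;\cdot):\Theta\to[0,1]$ is convex. An *evaluation* of $(\tau,\theta)$ returns a fresh pair $(y,g)$, whose law depends only on $(\tau,\theta)$, with

$$\mathbb Ey=\ell(\tau;\theta),\qquad|y-\ell(\tau;\theta)|\le\sigma,\qquad\mathbb Eg\in\partial_\theta\ell(\tau;\theta),\qquad\mathbb E\|g\|^2\le1 .$$

**Assumption 2 (Approximately Predictable Tails).** The class $\Pi$ satisfies $\ln|\Pi|\le k$. For every $\theta\in\Theta$, there are a tail set $S$ of $\theta$ and an $r\in\Pi$ with $\chi^2(S,r)\le\chi$.

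An algorithm knows $\Theta$, $p$, $\Pi$ and the numerical parameters. It may evaluate any pairs $(\tau,\theta)$, adaptively and repeatedly. Let $\mathsf Q$ be the least worst-case expected number of evaluations among algorithms that guarantee $\mathbb EF(\hat\theta)-F^*\le\epsilon$ on all instances satisfying both assumptions.

Throughout,

$$0<\epsilon\le\tfrac1{16},\qquad0<\beta\le\tfrac14,\qquad0\le\sigma\le1,\qquad0\le\chi\le\tfrac1\beta,\qquad\Lambda=\ln\tfrac1{\beta\epsilon},$$

and $C$ denotes a universal constant.

**Theorem 1 (Minimax Evaluation Complexity).** *For $\Lambda\le k\le\epsilon^{-2}$,*

$$\frac{\mathcal R}{C\Lambda}\le\mathsf Q\le C\Lambda^3\mathcal R .$$

*The lower bound holds even for instances in which one set is a tail set of every $\theta$.*

The upper bound follows from a statement that does not need every tail to be predictable. Let $\mathcal S$ be the family of sets $S$ with $p(S)=\beta$ and $\min_{r\in\Pi}\chi^2(S,r)\le\chi$. Suppose it is nonempty, and define

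$$F_\Pi(\theta)=\sup_{S\in\mathcal S}\langle w_S,\ell(\cdot;\theta)\rangle .$$

This function is convex and at most $F$. Under Assumption 2 it equals $F$.

**Theorem 2 (Guarantee against All Predictable Tails).** *Let Assumption 1 hold, with $\ln|\Pi|\le k$ and $1\le k\le\epsilon^{-2}$. Algorithm 1 uses at most $C\Lambda^3\mathcal R$ evaluations in expectation, and its output satisfies $\mathbb EF_\Pi(\bar\theta)\le F^*+50\epsilon$.*

**Corollary 1 (Predictability near the Optimum Suffices).** *In Theorem 2, suppose that every $\theta$ with $F(\theta)\le F^*+\epsilon'$ has a tail set in $\mathcal S$. Then $F(\bar\theta)\le F^*+\epsilon'$ with probability at least $1-50\epsilon/\epsilon'$.*

### 4.2 Task Sampling Strategy

**Parameters.** Replace $\sigma$ by $\max\{\sigma,\epsilon\}$ and $\chi$ by $\max\{\chi,\epsilon\}$. This preserves the assumptions and can only increase $F_\Pi$. It changes $\mathcal R$ by at most a constant factor, because $k/\beta\le\sqrt k/(\beta\epsilon)$.

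Let $\iota=C_0\Lambda$ for a sufficiently large universal constant $C_0$, and set

$$\bar\sigma=\sigma\sqrt{2\iota},\qquad\Delta=\frac{\epsilon}{\min\{1,\chi\}},\qquad\Delta_l=2^{-l}\bar\sigma,\qquad L=\min\{l\ge0:\Delta_l\le2\Delta\}.$$

Then $\epsilon\le\Delta_L\le2\Delta$ and $L=O(\Lambda)$. If $L\ge1$, we also have $\Delta_L>\Delta$. Set

$$\lambda=\frac{\beta\epsilon}{144(L+1)\bar\sigma^2},\qquad T=\Big\lceil\frac{12(1+\chi)}{\epsilon^2}+\frac{24\sqrt k}{\beta\epsilon}+\frac{k}{\lambda\epsilon}\Big\rceil,$$

$$\eta=\frac1{\epsilon T},\qquad\gamma=12\eta,\qquad\kappa=\frac\epsilon\chi,\qquad\rho=\frac{12\eta}{\kappa}\le1 .$$

The state in round $t$ is $x_t=(\theta_t,q_t)\in X=\Theta\times[0,2]$. All evaluations in that round are made at $\theta_t$. Write $f_t(\tau)=\ell(\tau;\theta_t)-q_t$.

**Pilots.** A pilot evaluates a task once and forms $u=y-q_t$. The outcome is *clear* if $|u|\ge2\sigma$ and *ambiguous* otherwise. An ambiguous outcome implies $|f_t(\tau)|\le3\sigma$.

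**Ladders.** A ladder refines the estimate for an ambiguous task. Put $s_0=0$; a ladder of height $0$ makes no evaluations. A ladder of height $J\ge1$ makes $4^J$ fresh evaluations. Let $m_l$ be the mean of the first $4^l$ values of $y-q_t$. For $l\le J$, let $s_l$ be an element of largest absolute value in

$$\{0\}\cup\{m_j-\Delta_j\operatorname{sign}(m_j):\ 1\le j\le l,\ |m_j|\ge2\Delta_j\}.$$

**Predicted Weights and Corrections.** Each RPM $r$ predicts the tail weight

$$b_r(\tau)=\beta^{-1}\mathbf 1[r(\tau)\ge1/(2\beta)].$$

Given an estimate $s$ of $f_t(\tau)$, the value of correcting this prediction is

$$\psi_r(\tau,s)=\max_{c:\ 0\le b_r(\tau)+c\le1/\beta}\Big\{cs-\frac{\kappa c^2}{2r(\tau)}\Big\}.\tag{2}$$

The maximizer $c_r(\tau,s)$ is $r(\tau)s/\kappa$ clipped to $[-b_r(\tau),\,1/\beta-b_r(\tau)]$.

---

**Algorithm 1: Predict, Correct and Audit**

Choose any $x_1\in X$, and let $\mu_1,\mu_1'$ be uniform on $\Pi$. For $t=1,\dots,T$:

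1. **Train on clear tasks.** Let $\pi_t=\frac12+\frac12\sum_r\mu_t(r)r$. Draw $\tau\sim\pi_tp$ and run a pilot. Set
$$a_t=\mathbf 1[\text{clear}]\min\Big\{\frac{u_+}{\gamma},\frac1{\beta\pi_t(\tau)}\Big\},\qquad h_t(r)=\min\Big\{\frac12,\frac{\beta^2a_t^2\,r(\tau)}{288\,\pi_t(\tau)}\Big\}.$$

2. **Predict and correct on ambiguous tasks.** Draw $r'\sim\mu_t'$ and $\tau'\sim r'p$, and run a pilot. If it is clear, set $a_t'=0$. Otherwise draw $I\sim\mathrm{Bernoulli}(\rho)$, run a ladder of height $L$ if $I=1$, and set
$$a_t'=\frac{b_{r'}(\tau')+(I/\rho)\,c_{r'}(\tau',s_L)}{r'(\tau')}.$$

3. **Audit.** Draw $\tau''\sim p$ and run a pilot. If it is clear, set $Z_t\equiv0$. Otherwise draw $J$ with $\mathbb P(J=l)=4^{-l}$ for $1\le l\le L$, and $J=0$ with the remaining probability. Obtain one fresh value $y$ and a ladder of height $J$. Set
$$Z_t(r)=b_r(\tau'')(y-q_t)+\mathbf 1[J\ge1]\,4^J\big(\psi_r(\tau'',s_J)-\psi_r(\tau'',s_{J-1})\big).$$

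4. **Update.** Obtain fresh gradients $g,g'$ on $\tau,\tau'$. Set
$$x_{t+1}=\operatorname{Proj}_X\big(x_t-\eta\,(a_tg+a_t'g',\ 1-a_t-a_t')\big),$$
$$\mu_{t+1}(r)\propto\mu_t(r)e^{h_t(r)},\qquad\mu_{t+1}'(r)\propto\mu_t'(r)e^{\lambda Z_t(r)}.$$

Return $\bar\theta=T^{-1}\sum_t\theta_t$.

---

### 4.3 Decomposition of the Excess Risk

**Idealized Ladders.** For the analysis, generate every ladder to height $L$, even if only part of it is read. Call it *valid* if $|m_l-f_t(\tau)|\le\Delta_l$ for all $1\le l\le L$. In the *idealized run*, all noise in an invalid ladder is replaced by zero. Appendix B.4 shows that the real and idealized runs agree with probability at least $1-\epsilon$.

In the idealized run, each nonzero candidate $m_j-\Delta_j\operatorname{sign}(m_j)$ lies between $0$ and $f_t(\tau)$. It has magnitude at least $\Delta_j$ and is within $2\Delta_j$ of $f_t(\tau)$. If level $j$ supplies no candidate, then $|f_t(\tau)|\le3\Delta_j$. Hence every ladder on an ambiguous task satisfies

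$$0=s_0,s_1,\dots,s_L,f_t(\tau)\ \text{ is monotone},\qquad|f_t(\tau)-s_l|\le3\Delta_l,\qquad s_L=0\ \text{ or }\ |s_L|\ge\epsilon.\tag{3}$$

**Effective Weights.** Let $\mathbb E_t$ denote expectation given the history before round $t$. Let $\nu_t(\tau)$ be the probability that a pilot on $\tau$ is ambiguous. Define

$$v_t(\tau)=\pi_t(\tau)\,\mathbb E_t[a_t\mid\tau],\qquad v_t'(\tau)=\nu_t(\tau)\sum_r\mu_t'(r)\,\mathbb E_t[b_r(\tau)+c_r(\tau,s_L)\mid\tau].$$

We have $0\le v_t\le(1-\nu_t)/\beta$ and $0\le v_t'\le\nu_t/\beta$. Thus $w_t=v_t+v_t'$ lies in $[0,1/\beta]$, although $a_t'$ can be negative. Since $b_r=c_r=0$ wherever $r=0$, every bounded $\varphi$ satisfies

$$\mathbb E_t[a_t\varphi(\tau)+a_t'\varphi(\tau')]=\langle w_t,\varphi\rangle.\tag{4}$$

For $x=(\theta,q)$, put $\mathcal L(x,w)=q+\langle w,\ell(\cdot;\theta)-q\rangle$. Finally, let

$$V=\mathbb E\sum_ta_t^2,\qquad V'=\mathbb E\sum_t(a_t')^2,\qquad W=\mathbb E\sum_t\langle w_t,1\rangle.$$

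The following three lemmas concern the idealized run. When they are added, $V$, $V'$ and $W$ cancel, so these quantities never have to be bounded.

**Lemma 1 (Learner Regret).**

$$\mathbb E\sum_t\mathcal L(x_t,w_t)\le TF^*+\frac5{2\eta}+\frac{3\eta T}2+\frac{\epsilon T}2+3\eta(V+V')-\frac\epsilon2W.$$

**Lemma 2 (Regret on Clear Tasks).**

$$\mathbb E\sup_{S\in\mathcal S}\sum_t\langle(1-\nu_t)w_S-v_t,f_t\rangle\le162\eta(1+\chi)T+\frac{576\eta k}{\beta^2}-3\eta V.$$

**Lemma 3 (Regret on Ambiguous Tasks).**

$$\mathbb E\sup_{S\in\mathcal S}\sum_t\langle\nu_tw_S-v_t',f_t\rangle\le\frac{2k}\lambda+26\epsilon T+24\eta T+\frac\epsilon2W-3\eta V'.$$

### 4.4 Hard Task Distributions

Let $p$ be uniform on $[0,1]$ and $\Theta=[-\delta,\delta]^n$, where $\delta\le1/4$ and $4n\delta^2\le1$. There are $n$ blocks of $2M$ cells each. The cells are disjoint and have mass $\zeta\beta/n$, where $\zeta\le1$. In each block, $M$ cells have sign $+1$ and $M$ have sign $-1$.

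A task in a cell of block $j$ with sign $\xi$ has risk

$$\tfrac12+\xi\theta_j+\delta\quad\text{if the cell is hard},\qquad\tfrac12+\xi\theta_j-\delta\quad\text{if it is easy}.$$

Tasks outside the cells have risk $1/2$. For every $\theta$, hard tasks have risk at least $1/2$ and easy tasks have risk at most $1/2$. Each block has one secret cell, whose sign we call $\xi_j$.

- **Family H.** Only the secret cells are hard, and $2M\zeta\beta\le1/2$. Together with a fixed set of mass $(1-\zeta)\beta$ outside the cells, they form a tail set of every $\theta$.
- **Family E.** Only the secret cells are easy, and $\zeta=1/(2M-1)$. The hard cells form a tail set of every $\theta$.

Averaging over these tail sets gives

$$F(\theta)-F^*=\frac\zeta n\sum_{j=1}^n(\delta\pm\xi_j\theta_j),\tag{5}$$

with $+$ in Family H and $-$ in Family E.

Gradients are exact. Values are also exact if $\sigma<4\delta$. Otherwise, the offset $\pm\delta$ is replaced by a $\{-\sigma/2,\sigma/2\}$-valued variable with the same mean. Assumption 1 holds in both cases.

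**Lemma 4 (Cost of Locating Secret Cells).** *In either family with $\zeta\delta=4\epsilon$, guaranteeing expected excess risk at most $\epsilon$ requires more than $2^{-10}nM\max\{1,\sigma^2/\delta^2\}$ expected evaluations on some instance.*

# Supplementary Information

## A Research Background

**Tail-Risk Optimization without Predictors.** Levy et al. [3] establish the rate $1/(\beta\epsilon^2)$, up to logarithms, for randomly drawn tasks with exact evaluations. For a pool of $N$ tasks, Curi et al. [6] obtain $\tilde O(N/\epsilon^2)$ evaluations, and Carmon and Hausler [5] obtain $\tilde O(N\epsilon^{-2/3}+\epsilon^{-2})$. Methods for noisy group risks need order $N/\epsilon^2$ evaluations at a fixed tail level [7, 8]. For infinite populations with noisy inner values, nested sampling gives an $\epsilon^{-4}$ rate [9]. Eq. (1) does not involve the number of tasks, and it identifies when the factor $1/\beta$ and the exponent four can be avoided.

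**Learned Importance Sampling.** Adaptive importance sampling can attain the asymptotic variance of the best proposal in a regular family [10, 11]. Recent CVaR methods build proposals from reduced-order models [12] or from dual iterates on a finite scenario set [13]. Online variance reduction competes with the best fixed sampler for a whole trajectory [14]. Our guarantee is nonasymptotic, allows noisy membership in the tail, and does not require any one sampler to be good along the trajectory.

**Tools.** Exponential weights and the single-needle testing argument come from the bandit literature [15]. Truncated steps are a form of model-based stochastic optimization [16], applied to CVaR in [17]. Eq. (2) is quadratic smoothing [18], centered here at a prediction. The audit uses randomized multilevel estimation [19], and multilevel methods for nested risks appear in [20]. The $\epsilon^{-2}$ lower bound is classical [21], and our proof of it follows the string-guessing idea of [22]. The new ingredients are the sampler gain in Lemma 2, the competition among corrected predictors in Lemma 3, and the matching instances.

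## B Proof of the Upper Bound

### B.1 Online Updates

**Proof of Lemma 1.** Let $\hat g_t=(a_tg+a_t'g',\,1-a_t-a_t')$. Since $w_t\ge0$, the function $\mathcal L(\cdot,w_t)$ is convex. By Eq. (4) and the freshness of $g,g'$, the vector $\mathbb E_t\hat g_t$ is a subgradient of it at $x_t$. Also

$$\mathbb E_t\|\hat g_t\|^2\le3+6\,\mathbb E_t[a_t^2+(a_t')^2].$$

For any fixed $x\in X$, projection gives

$$\|x_{t+1}-x\|^2\le\|x_t-x\|^2-2\eta\,\hat g_t^\top(x_t-x)+\eta^2\|\hat g_t\|^2.$$

The squared diameter of $X$ is at most $5$. Taking expectations and summing yields

$$\mathbb E\sum_t[\mathcal L(x_t,w_t)-\mathcal L(x,w_t)]\le\frac5{2\eta}+\frac{3\eta T}2+3\eta(V+V').$$

Let $\theta^*$ minimize $F$, and let $q^*\in[0,1]$ attain the minimum in Definition 1 at $\theta^*$. Take $x=(\theta^*,q^*+\epsilon/2)$. Since $0\le w_t\le1/\beta$,

$$\mathcal L(x,w_t)\le F^*+\tfrac\epsilon2(1-\langle w_t,1\rangle).$$

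Substituting proves the lemma. ∎

**Lemma 5 (Exponential Weights).** *Let $H_t:\Pi\to[-1,1]$ be determined in round $t$, and let $\omega_t(r)\propto\exp(\sum_{j<t}H_j(r))$ be a distribution on $\Pi$. Then*

$$\mathbb E\max_r\sum_t\mathbb E_t[H_t(r)-H_t(r)^2]\le2k+\mathbb E\sum_t\sum_r\omega_t(r)\,\mathbb E_t[H_t(r)+H_t(r)^2].$$

*Proof.* We use $e^z\le1+z+z^2$ for $|z|\le1$. In round $t$, the logarithm of the total unnormalized weight increases by at most $\sum_r\omega_t(r)(H_t(r)+H_t(r)^2)$. Hence

$$\max_r\sum_tH_t(r)\le k+\sum_t\sum_r\omega_t(r)(H_t(r)+H_t(r)^2).$$

The same inequality gives $\mathbb E_te^{-H_t(r)}\le\exp(-\mathbb E_t[H_t(r)-H_t(r)^2])$. Therefore

$$U(r)=\sum_t\big(\mathbb E_t[H_t(r)-H_t(r)^2]-H_t(r)\big)$$

satisfies $\mathbb Ee^{U(r)}\le1$. Jensen's inequality gives $\mathbb E\max_rU(r)\le\ln|\Pi|\le k$. Adding the two bounds completes the proof. ∎

### B.2 Clear Tasks

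**Proof of Lemma 2.** Fix $S\in\mathcal S$ and $r\in\Pi$ with $\chi^2(S,r)\le\chi$. Fix a round, a task and a pilot outcome, and abbreviate $w=w_S(\tau)$, $f=f_t(\tau)$, $\pi=\pi_t(\tau)$ and $a=a_t$. We claim that

$$\mathbf 1[\text{clear}]\,(w-\pi a)f\le\tfrac32\gamma wa-\tfrac12\gamma\pi a^2.\tag{6}$$

For an ambiguous outcome, both sides vanish. For a clear outcome, $f$ lies between $u/2$ and $3u/2$, and there are three cases.

- If $u<0$, then $a=0$ and $wf\le0$.
- If $a=u/\gamma$, then $\gamma a/2\le f\le3\gamma a/2$, which gives Eq. (6).
- Otherwise $\pi a=1/\beta\ge w$ and $f\ge\gamma a/2$. Hence $(w-\pi a)f\le\frac12\gamma a(w-\pi a)$, which also gives Eq. (6).

Next, $wa\le9w^2/r+ra^2/36$ by the AM–GM inequality. Since $\pi\ge1/2$, we also have $wa\le2/\beta^2\le4\pi/\beta^2$. Together these give

$$wa\le\frac{9w^2}r+\min\Big\{\frac{ra^2}{36},\frac{4\pi}{\beta^2}\Big\}=\frac{9w^2}r+\frac{8\pi}{\beta^2}h_t(r).$$

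Substitute this into Eq. (6) and integrate over the pilot and $\tau\sim p$. The factor $\pi$ turns integration under $p$ into $\mathbb E_t$, so

$$\langle(1-\nu_t)w_S-v_t,f_t\rangle\le\frac{27}2\gamma(1+\chi)+\frac{12\gamma}{\beta^2}\mathbb E_th_t(r)-\frac\gamma2\mathbb E_ta_t^2.\tag{7}$$

For every history, this holds simultaneously for all such pairs $(S,r)$.

We have $0\le h_t\le1/2$. Since $\sum_r\mu_t(r)r\le2\pi_t$, we also have $\sum_r\mu_t(r)h_t(r)\le\beta^2a_t^2/144$. Lemma 5 therefore gives

$$\mathbb E\max_r\sum_t\mathbb E_th_t(r)\le4k+\frac{\beta^2}{48}V.$$

Summing Eq. (7) bounds the left side of Lemma 2 by

$$\frac{27}2\gamma(1+\chi)T+\frac{48\gamma k}{\beta^2}-\frac\gamma4V.$$

Setting $\gamma=12\eta$ completes the proof. ∎

### B.3 Ambiguous Tasks

**Lemma 6 (Rounding a Predictor).** *Every RPM satisfies $b_r\le2r$, and hence $\mathbb E_pb_r\le2$. If $\chi^2(S,r)\le\chi$, then*

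$$\mathbb E_p\frac{(w_S-b_r)^2}r\le4\chi,\qquad\mathbb E_p|w_S-b_r|\le3\min\{1,\chi\}.$$

*Proof.* The first claim follows from the definition of $b_r$. Since $b_r$ is a nearest point to $r$ in $\{0,1/\beta\}$, we have $|w_S-b_r|\le2|w_S-r|$. This gives the first displayed bound.

Where $w_S\ne b_r$, either $w_S=0$ and $r\ge1/(2\beta)$, or $w_S=1/\beta$ and $r<1/(2\beta)$. In both cases,

$$\frac{(w_S-r)^2}{r}\ge\frac1{2\beta}=\frac{|w_S-b_r|}{2}.$$

Thus $\mathbb E_p|w_S-b_r|\le2\chi$. This expectation is also at most $\mathbb E_pw_S+\mathbb E_pb_r\le3$. ∎

As a function of $s$, the value $\psi_r$ is convex, vanishes at $0$, and has derivative $c_r$. The correction $c_r$ is nondecreasing in $s$, vanishes at $0$, and satisfies $|c_r|\le\min\{1/\beta,\,r|s|/\kappa\}$. Consequently,

$$\psi_r(\tau,s)\ge\tfrac12|c_r(\tau,s)|\,|s|.\tag{8}$$

For a quantity $Y$ depending on a task and its full idealized ladder, write

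$$\mathbb A_t[Y]=\mathbb E_{\tau\sim p}\big[\nu_t(\tau)\,\mathbb E_t(Y\mid\tau)\big].$$

For the rest of this subsection, abbreviate $f=f_t(\tau)$, $s=s_L$, $b=b_r(\tau)$, $c=c_r(\tau,s_L)$ and $\psi=\psi_r(\tau,\cdot)$.

**Lemma 7 (Audit Moments).** *For every $r\in\Pi$,*

$$\mathbb E_tZ_t(r)=\mathbb A_t[bf+\psi(s)],\qquad\lambda|Z_t(r)|\le1,\qquad\lambda\,\mathbb E_tZ_t(r)^2\le\tfrac\epsilon2\mathbb A_t[b+|c|].$$

*Proof.* Let $D_l=\psi(s_l)-\psi(s_{l-1})$. Averaging over $J$ turns the ladder term into $\sum_lD_l=\psi(s)$. The fresh value $y-q_t$ has mean $f$. This proves the identity.

By Eq. (3), $|s_l-s_{l-1}|\le|f-s_{l-1}|\le6\Delta_l$. Between $0$ and $s$, the derivative of $\psi$ has magnitude at most $|c|$. Thus

$$|D_l|\le6|c|\bar\sigma2^{-l}.$$

On an ambiguous task, $|y-q_t|\le4\sigma$. Since $1\le2^L\le\bar\sigma/\epsilon$,

$$|Z_t(r)|\le\frac{4\sigma+6\cdot2^L\bar\sigma}{\beta}\le\frac{10\bar\sigma^2}{\beta\epsilon}\le\frac1\lambda.$$

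Finally, using $b,|c|\le1/\beta$,

$$\mathbb E_tZ_t(r)^2\le\mathbb A_t\Big[32\sigma^2b^2+2\sum_{l=1}^L4^lD_l^2\Big]\le\frac{72(L+1)\bar\sigma^2}\beta\,\mathbb A_t[b+|c|].$$

Multiplying by $\lambda$ gives the last claim. ∎

**Proof of Lemma 3.**

**Step 1: A corrected predictor nearly matches every tail it predicts.** Fix $(S,r)$ with $\chi^2(S,r)\le\chi$, and write $w=w_S(\tau)$. We claim that

$$(w-b)s\le\psi(s)-\frac\epsilon2|c|+\frac{\kappa(w-b)^2}{2r}+\epsilon|w-b|.\tag{9}$$

This is immediate if $s=0$, since then $c=0$. Otherwise $|s|\ge\epsilon$ by Eq. (3), and we put $s^\circ=(1-\epsilon/|s|)s$. Convexity and Eq. (8) give

$$\psi(s^\circ)\le(1-\epsilon/|s|)\,\psi(s)\le\psi(s)-\tfrac\epsilon2|c|.$$

The correction $w-b$ is feasible in Eq. (2), so $(w-b)s^\circ\le\psi(s^\circ)+\kappa(w-b)^2/(2r)$. Since $|s-s^\circ|=\epsilon$, Eq. (9) follows.

Now write $wf=bf+(w-b)s+(w-b)(f-s)$. We have $|f-s|\le6\Delta$ and $\epsilon\le\Delta$. Eq. (9) and Lemmas 6 and 7 give

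$$\begin{aligned}
\langle\nu_tw_S,f_t\rangle&\le\mathbb E_tZ_t(r)-\tfrac\epsilon2\mathbb A_t[|c|]+2\kappa\chi+21\Delta\min\{1,\chi\}\\
&\le\mathbb E_t[Z_t(r)-\lambda Z_t(r)^2]+24\epsilon.
\end{aligned}\tag{10}$$

The last line uses $\mathbb A_t[b]\le2$ and $\kappa\chi=\Delta\min\{1,\chi\}=\epsilon$.

**Step 2: The weights played earn the audited value.** Take any $r\in\Pi$. Since $s$ lies between $0$ and $f$, we have $cs\le cf$. Hence $\psi(s)\le cf-\kappa c^2/(2r)$. Also $|c|\le c+2b$, because $c\ge-b$. Lemma 7 gives

$$\mathbb E_t[Z_t(r)+\lambda Z_t(r)^2]\le\mathbb A_t[(b+c)f]+\tfrac\epsilon2\mathbb A_t[b+c]+2\epsilon-\tfrac\kappa2\mathbb A_t[c^2/r].$$

Put $K_t=\sum_r\mu_t'(r)\,\mathbb A_t[c^2/r]$. Since $b/r\le2$, the definition of $a_t'$ gives $\mathbb E_t(a_t')^2\le8+2K_t/\rho$. By the choice of $\rho$,

$$3\eta\,\mathbb E_t(a_t')^2\le24\eta+\tfrac\kappa2K_t.$$

Averaging over $r\sim\mu_t'$ and using $v_t'\le w_t$, we obtain

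$$\sum_r\mu_t'(r)\,\mathbb E_t[Z_t(r)+\lambda Z_t(r)^2]\le\langle v_t',f_t\rangle+\tfrac\epsilon2\langle w_t,1\rangle+2\epsilon+24\eta-3\eta\,\mathbb E_t(a_t')^2.\tag{11}$$

**Step 3: Exponential weights connect the two bounds.** Sum Eq. (10) over $t$ and take the supremum over $S$. Apply Lemma 5 with $H_t=\lambda Z_t$, and then use Eq. (11). The result is the inequality in Lemma 3. ∎

### B.4 Completion of the Upper Bound

**Proof of Theorem 2.** Consider first the idealized run. For $S\in\mathcal S$, convexity and $\langle w_S,1\rangle=1$ imply

$$T\langle w_S,\ell(\cdot;\bar\theta)\rangle\le\sum_t\mathcal L(x_t,w_S)=\sum_t\mathcal L(x_t,w_t)+\sum_t\langle w_S-w_t,f_t\rangle.$$

Take the supremum over $S$, then expectations, and add Lemmas 1–3. This gives

$$\mathbb EF_\Pi(\bar\theta)-F^*\le\frac5{2\eta T}+187.5\,\eta(1+\chi)+\frac{576\eta k}{\beta^2T}+\frac{2k}{\lambda T}+26.5\,\epsilon.$$

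By the choices of $T$ and $\eta$, the first four terms are at most $2.5\epsilon$, $16\epsilon$, $\epsilon$ and $2\epsilon$, respectively. The total is at most $48\epsilon$.

By Hoeffding's inequality, each level of a real ladder violates its validity condition with probability at most $2e^{-\iota}$. There are at most $2T$ ladders, so the two runs differ with probability at most $4TLe^{-\iota}$. Our parameter ranges give $L\le C\iota$ and $T\le C\iota^2/(\beta\epsilon^4)$, with $C$ independent of $C_0\ge1$. The probability is therefore at most $\epsilon$ for a sufficiently large $C_0$. Since $0\le F_\Pi\le1$, the real run satisfies $\mathbb EF_\Pi(\bar\theta)\le F^*+49\epsilon$.

Each round makes at most six evaluations outside its ladders. The audit ladder costs at most $\sum_{l=1}^L4^{-l}4^l=L$ in expectation. Correction ladders cost nothing if $L=0$. Otherwise their total expected cost is at most

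$$\rho T4^L\le\frac{12\chi}{\epsilon^2}\cdot\frac{\bar\sigma^2}{\Delta^2}=\frac{24\,\iota\,\sigma^2\min\{\chi,\chi^3\}}{\epsilon^4}.$$

Adding $T(6+L)$ gives at most $C\Lambda^3\mathcal R$. ∎

Running Algorithm 1 with accuracy $\epsilon/50$ proves the upper bound in Theorem 1.

**Proof of Corollary 1.** We have $F_\Pi=F$ on $\{F\le F^*+\epsilon'\}$. If $F(\theta)>F^*+\epsilon'$, continuity gives a point between $\theta^*$ and $\theta$ at which $F=F_\Pi=F^*+\epsilon'$. Since $F_\Pi$ is convex and $F_\Pi(\theta^*)=F^*$, it follows that $F_\Pi(\theta)\ge F^*+\epsilon'$. Hence

$$F_\Pi-F^*\ge\min\{F-F^*,\epsilon'\}\ge0$$

on all of $\Theta$. Theorem 2 and Markov's inequality complete the proof. ∎

## C Proof of the Lower Bound

### C.1 Locating Secret Cells

**Proof of Lemma 4.** Choose the secret cells independently and uniformly. Let

$$N_0=2^{-8}M\max\{1,\sigma^2/\delta^2\},$$

and suppose that the algorithm makes at most $nN_0/4$ evaluations in expectation.

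Fix a block $j$ and condition on the secrets of the other blocks. Consider a truncated run that aborts just before its number of evaluations in block $j$ would exceed $N_0$. Let $\tilde\theta_j$ be its $j$-th output coordinate, set to $0$ if it aborts or does not terminate.

Let $P_i$ be the law of this run when cell $i$ is secret. Let $P_0$ be its law when block $j$ has no secret cell. If $N_i$ counts evaluations in cell $i$, then $\sum_{i=1}^{2M}\mathbb E_{P_0}N_i\le N_0$. We claim that

$$\frac1{2M}\sum_{i=1}^{2M}\operatorname{TV}(P_0,P_i)\le\frac18.\tag{12}$$

If $\sigma<4\delta$, the two runs agree until cell $i$ is evaluated. Thus $\operatorname{TV}(P_0,P_i)\le\mathbb E_{P_0}N_i$, and the average is at most $N_0/(2M)\le1/32$.

If $\sigma\ge4\delta$, put $z=2\delta/\sigma\le1/2$. An evaluation in cell $i$ contributes Kullback–Leibler divergence

$$z\ln\frac{1+z}{1-z}\le4z^2=\frac{16\delta^2}{\sigma^2},$$

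and other evaluations contribute nothing. By the chain rule, Pinsker's inequality and concavity of the square root, the average is at most $\sqrt{4\delta^2N_0/(\sigma^2M)}=1/8$. This proves Eq. (12).

The signs in a block sum to zero and $|\tilde\theta_j|\le\delta$. Comparing each $P_i$ with $P_0$ therefore gives $|\mathbb E[\xi_j\tilde\theta_j]|\le\delta/4$, and this persists after removing the conditioning.

Let $Q_j$ be the number of evaluations that the original algorithm makes in block $j$. Markov's inequality gives

$$|\mathbb E[\xi_j\hat\theta_j]|\le\frac\delta4+\delta\,\frac{\mathbb EQ_j}{N_0}.$$

The average of the right side over $j$ is at most $\delta/2$. By Eq. (5), the expected excess risk is at least $\zeta\delta/2=2\epsilon$. ∎

### C.2 The Four Terms

**Proof of the lower bound in Theorem 1.** Every application of Lemma 4 below has $\zeta\delta=4\epsilon$. The class $\Pi$ never depends on the secrets.

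**Finding a good predictor.** Use Family H with

$$n=\big\lfloor\min\{k/\Lambda,(16\epsilon)^{-2}\}\big\rfloor,\qquad M=\lfloor1/(4\zeta\beta)\rfloor,\qquad16\epsilon\le\zeta\le1.$$

Then $n\ge1$ and $n\ge k/(512\Lambda)$. Let $\Pi$ consist of the densities $w_S$ of the $(2M)^n$ possible tail sets. Its error is zero. Since $2M\le1/(\beta\epsilon)$, we have $\ln|\Pi|\le n\Lambda\le k$.

Both of the following choices satisfy the constraints of Section 4.4.

- Taking $\delta=1/(4\sqrt n)$ and $\zeta=16\epsilon\sqrt n$ gives $\mathsf Q\ge\sqrt n/(C\beta\epsilon)$.
- Taking $\delta=4\epsilon$ and $\zeta=1$ gives $\mathsf Q\ge\sigma^2n/(C\beta\epsilon^2)$.

These are the second and third terms of Eq. (1), up to a factor $C\Lambda$.

**Correcting a coarse predictor.** Suppose $\chi\ge1$. Use Family H with

$$\zeta=1,\qquad\delta=4\epsilon,\qquad n=\lfloor1/(4\delta^2)\rfloor,\qquad M=\big\lfloor\min\{(1+\chi)/2,\,1/(4\beta)\}\big\rfloor.$$

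Let $\Pi$ contain only the uniform density on the union of the cells. Its error is $2M-1\le\chi$. Since $\chi\le1/\beta$, we have $M\ge\chi/8$. Lemma 4 gives

$$\mathsf Q\ge\frac1C\Big(\frac\chi{\epsilon^2}+\frac{\sigma^2\chi}{\epsilon^4}\Big).$$

**Correcting an accurate predictor.** Suppose $48\epsilon\le\chi<1$. Use Family E with the smallest $M$ for which $\zeta=1/(2M-1)\le\chi$. Then $\zeta\ge\chi/3$, so $\delta=4\epsilon/\zeta\le1/4$. Take $n=\lfloor1/(4\delta^2)\rfloor$.

Again let $\Pi$ contain only the uniform density on the union of the cells. That union has mass $(1+\zeta)\beta$, so the error is $\zeta\le\chi$. Lemma 4 gives

$$\mathsf Q\ge\frac{nM\sigma^2}{2^{10}\delta^2}\ge\frac{\sigma^2\chi^3}{C\epsilon^4}.$$

If instead $\chi<48\epsilon$, the cubic term is at most $C/\epsilon^2$ and is covered by the next bound.

**Training the learner.** Let $\delta=4\epsilon$, $n=\lfloor1/(4\delta^2)\rfloor$ and $\Theta=[-\delta,\delta]^n$. Give every task the risk $\frac12+\max_j\xi_j\theta_j$, with independent uniform signs $\xi_j$. Every set of mass $\beta$ is a tail set, so a single RPM has error zero. The optimal value is $\frac12-\delta$.

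To answer an evaluation, scan the coordinates in decreasing order of $|\theta_j|$ and stop at the first with $\xi_j\theta_j\ge0$. That coordinate attains the maximum and supplies the subgradient. If there is none, all signs have been read. In either case, the signs read determine the exact answer.

Each sign read for the first time stops the scan with probability at least $1/2$. An evaluation therefore reads at most two new signs in conditional expectation. With at most $n/8$ expected evaluations, some sign remains unread with probability at least $3/4$.

An unread sign is uniform given the transcript, so it makes the excess risk at least $\delta$ with probability at least $1/2$. The expected excess risk is then at least $3\delta/8>\epsilon$. Hence $\mathsf Q\ge1/(C\epsilon^2)$.

Taking the largest of these bounds gives $\mathsf Q\ge\mathcal R/(C\Lambda)$. Every instance used has one tail set valid for all $\theta$, which completes the proof of Theorem 1. ∎
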